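# The Optimal Number of Subspaces for Feature Selection Under Memory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $q$ of $p$ features fit into memory, feature selection must work from a sequence of subspaces of size $q$. Write $n=p/q$. The sequential random subspace method of Sutera et al. finds a chain of $d$ relevant variables with about $dn$ subspaces. We determine how far any algorithm can improve this count, in the same infinite sample setting and for the same class of (PC) distributions. Suppose that there are $r$ relevant variables, of degree less than $d$, and that the others are independent noise. Under mild growth conditions, including $r=o(q)$, the optimal number of subspaces is
$$(1+o(1))\,\min\Big\{\tfrac12\,dn,\ \ n^{3/2}\sqrt{\ln(e+r/\sqrt n)}\Big\}.$$
Only a factor two can thus be gained on short chains, while on long chains the dependence on the degree disappears. We also give matching bounds, up to constants, when irrelevant variables are correlated. For interactions of order $k$, the exponent $3/2$ becomes $k-1/2$.

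## 1 Motivation

We study the search for all variables relevant to an output $Y$ when at most $q$ of the $p$ inputs can be examined together. The cost is the number of subspaces loaded. One pass over the inputs costs about $n=p/q$.

Sutera et al. [1] proposed for this task the sequential random subspace method (SRS), which keeps previously selected variables in memory and fills the remaining space at random. Their strongest result concerns chains, where $X_i$ depends on $Y$ only given $X_1,\dots,X_{i-1}$. With idealized trees, SRS finds a chain of length $d\ll q$ in about $dn$ iterations, against about $n^d$ for uniform sampling. They also show that minimal conditionings are organized in chains in every PC distribution. Their analysis does not say whether another algorithm could be faster.

The closest other work is that of Nilsson et al. [2], who find all relevant variables by following marginal dependences outwards from $Y$, assuming weak transitivity. Run on subspaces, this again takes order $dn$ iterations on a chain. Examining all pairs of inputs takes order $n^2$. Query counts have also been studied for covariance entries [3] and conditional independence tests [4], and Markov blanket algorithms exist for higher-order interactions [5, 6]. We know of no published bound below order $\min\{dn,n^2\}$ for the present problem, and of no lower bound valid for all algorithms.

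Section 3 describes two algorithms that enter a chain at many places at once. Section 4 shows that (1) the optimal cost grows like $dn/2$ and then saturates at $n^{3/2}$ times the square root of a logarithm, with exact leading constants, (2) correlated irrelevant variables erode this gain at a rate that we determine, and (3) half a power of $n$ is saved at every interaction order. The lower bounds hold for adaptive randomized algorithms that see the exact distribution of each subspace.

## 2 Feature selection from subspaces

This section fixes the terminology and the cost model.

### 2.1 Feature relevance and dependence

Let $V$ be the set of the $p$ inputs and let $V^+=V\cup\{Y\}$. All variables are discrete.

**Definition 1.** An input $X$ is **relevant** if $X\not\perp Y\mid B$ for some $B\subseteq V\setminus\{X\}$. Its **degree** is the smallest size of such a $B$. An input is **active** if $X\not\perp V^+\setminus\{X\}$.

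Relevant variables are active, and inactive variables are independent noise. We use one result of [1], their Proposition 1: *an inclusion-minimal set $B$ with $X\not\perp Y\mid B$ consists of relevant variables.*

A distribution is **PC** if it is strictly positive and satisfies composition, that is, for disjoint sets,
$$S\perp S'\mid R\ \text{ and }\ S\perp S''\mid R\ \Rightarrow\ S\perp S'\cup S''\mid R .$$
It is **weakly transitive** if, for every further single variable $Z$,
$$S\perp S'\mid R\ \text{ and }\ S\perp S'\mid R\cup\{Z\}\ \Rightarrow\ S\perp Z\mid R\ \text{ or }\ Z\perp S'\mid R .$$
Gaussian and DAG-faithful distributions satisfy both implications [2].

**Definition 2.** Fix $k\ge2$. A **block** is a set of $2$ to $k$ variables of $V^+$ that cannot be split into two nonempty independent parts. A distribution has **order $k$** if the union of any two disjoint dependent sets contains a block meeting both. The **dependence graph** $G$ joins two variables when they lie in a common block.

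Unless stated otherwise, $k=2$. Then $G$ joins the marginally dependent pairs, and composition implies that PC distributions have order 2. Larger orders allow parity-like interactions.

### 2.2 Subspace algorithms

At each iteration, a **subspace algorithm** chooses $Q\subseteq V$ with $|Q|\le q$ and receives the exact joint distribution of $Q\cup\{Y\}$. It may be adaptive and randomized, remember all answers, and compute without limit. This covers SRS in the infinite sample setting, with any base learner. It also covers any method that draws a fresh sample for each subspace.

Let $2\le q\le p$ and $2\le d\le r\le m\le p$. Consider the PC distributions with

- at most $r$ relevant variables, all of degree less than $d$, and
- at most $m$ active variables.

When $m>q$, and only then, we also require weak transitivity.

**Definition 3.** $T^*$ is the least $T$ such that some subspace algorithm, given the parameters and at most $T$ iterations, returns exactly the relevant variables with probability at least $2/3$ on every such distribution.

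Throughout,
$$n=p/q,\qquad \Lambda=\ln\big(e+r/\sqrt n\big).$$

## 3 Seeded subspace search

Both algorithms collect a set $F$ of active variables. When $m\le q$, we **clean** $F$ with one more iteration: we load it and keep each $X$ such that $X\not\perp Y\mid B$ for some $B\subseteq F\setminus\{X\}$.

Let $h=\lfloor q/k\rfloor$. To **expand** a set $S$, cut $S$ and $V$ into parts of size at most $h$, and load each part of $S$ with every choice of $k-1$ parts of $V$. This reveals all edges of $G$ meeting $S$, in
$$\lceil |S|/h\rceil\,\lceil p/h\rceil^{k-1}=O_k\big(n^{k-1}(1+|S|/q)\big)\tag{1}$$
iterations.

> **Algorithm 1: Seeded search.** *Input:* a number of rounds $t$.
> 1. Set $S=\{Y\}$.
> 2. Repeat $t$ times:
>    - (a) Draw $h$ inputs, the seeds, independently and uniformly.
>    - (b) Expand $S$ together with the seeds.
>    - (c) Replace $S$ by the neighbours found that have never been expanded.
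> 3. Let $F$ be the set of inputs connected to $Y$ by the edges found. Clean $F$ if $m\le q$, and return it.

Take $k=2$. In $t$ rounds, each variable is a seed with probability of order $t/n$, and the search travels about $t$ steps from each seed. A given variable of a long chain is therefore reached once $t^2/n$ is large, however far it is from $Y$.

Searching from random sources is a classical idea in parallel graph algorithms [7]. The process also resembles random graph burning, for which Mitsche et al. [8] obtain the time $(1+o(1))\sqrt{N\ln N/2}$ on a path of $N$ vertices.

The optimal constant requires more care. Each input should return to memory at nearly regular intervals, since this halves the mean wait for the next element of a chain. It should also meet new inputs each time, since chance meetings of neighbours act as seeds. Algorithm 2 does both.

> **Algorithm 2: Shuffled sweep** ($k=2$, $m<q$). *Inputs:* a number of groups $b$ and a number of passes $t$.
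> 1. Let $q'=q-m$ and $a=\lceil p/(bq')\rceil$. Pad $V$ with dummy variables to size $abq'$, and split it uniformly at random into $b$ equal groups. Set $F=\emptyset$.
> 2. Repeat $t$ times, for $g=1,\dots,b$ in this order:
>    - (a) Split group $g$ afresh, uniformly at random, into $a$ cells of size $q'$.
>    - (b) Load each cell in turn together with $F$. Add to $F$ every loaded input that is marginally dependent on $Y$ or on another loaded input.
> 3. Clean $F$ and return it.

Unlike SRS, both algorithms pursue variables whose relevance is not yet established.

## 4 Theoretical analysis

We first check that the algorithms return the right set. We then bound the number of iterations from both sides.

### 4.1 Soundness

**Proposition 1.** *(a) In a distribution of order $k$, every relevant $X$ is joined to $Y$ in $G$ by a path of at most $\deg(X)+1$ edges whose inputs are all relevant. Every input that has a neighbour is active.*

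*(b) In a weakly transitive PC distribution, the relevant variables are exactly the inputs connected to $Y$ in $G$.* (Proof in Appendix A)

Part (b) is due to Nilsson et al. [2]; see also [9]. We include its short proof for completeness.

It follows that neither algorithm returns an irrelevant variable. Once $F$ contains all relevant variables, it contains their minimal conditionings, so cleaning returns exactly the relevant set. Algorithm 1 thus succeeds if it expands every relevant variable, and Algorithm 2 succeeds if it adds each of them to $F$.

### 4.2 Convergence

**Scenarios and assumptions.** The lower bounds use distributions whose marginals reveal nothing about absent variables. For each $E\subseteq V^+$ with $2\le|E|\le k$, fix a weight $\gamma_E>0$. Choose the weights algebraically independent over $\mathbb Q$ and so small that $\prod_E(1+\gamma_E)<2$.

Let $H$ be a hypergraph with such edges, and let $H[A]$ consist of its edges contained in $A$. A matching is a possibly empty set of disjoint edges. For $x\in\{-1,1\}^{A}$, define
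$$Z_A(x)=\sum_{\mathcal M\text{ matching of }H[A]}\ \prod_{E\in\mathcal M}\Big(\gamma_E\prod_{v\in E}x_v\Big),\qquad P_H=2^{-(p+1)}Z_{V^+}.$$

**Proposition 2.** *$P_H$ is a strictly positive distribution with the following properties.*

- *(a) Its marginal on $A$ depends only on $H[A]$.*
- *(b) $S\not\perp S'\mid R$ if and only if a component of $H[S\cup S'\cup R]$ meets both $S$ and $S'$.*
- *(c) The active inputs are the non-isolated ones, and the relevant inputs are those connected to $Y$. An input connected to $Y$ through $j$ edges has degree less than $(k-1)j$.*
- *(d) It has order $k$. If $k=2$, it is PC and weakly transitive.*

(Proof in Appendix B)

The path $Y,X_1,\dots,X_r$ gives exactly the chaining scenario of [1].

A **random chain** of length $L$ starts at $x_0=Y$. Step $i$ draws $k-1$ inputs independently and uniformly from $V$, and calls the last one $x_i$. These inputs and $x_{i-1}$ form the set $E_i$. The edges of the chain are the sets $E_i$ of size at least two. The next result is our main tool.

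**Proposition 3.** *Let $H$ be the union of $K$ independent random chains of length $L\ge2$, where $\eta=L/n\le1/4$. Let $0<\varepsilon<1/2$ and $0\le\beta\le1/2$. Suppose that an algorithm returns at most $\beta p$ variables after*
$$T\le n^{k-1}\big((\tfrac12-\varepsilon)L-\tfrac12\big)$$
*iterations on $P_H$. Then its output contains all relevant variables with probability at most $e^{-K\theta}$, where*
$$\theta=(1-\beta-\eta)\exp\Big(-\frac{L^2}{4n(1-\eta)^2}\Big)-Le^{-2\varepsilon^2L}.$$
(Proof in Appendix C)

The bound applies even to screening methods that may keep half of the inputs.

**Results and discussion.** When the active variables fit easily into memory, the threshold is sharp.

**Theorem 1.** *Let the parameters vary so that $m=o(q)$ and $\ln r=o(\min\{d,n\})$, and either $r/\sqrt n\to\infty$ or $d/\sqrt n\to0$. Then*
$$T^*=(1+o(1))\,\min\big\{dn/2,\ n^{3/2}\sqrt\Lambda\big\}.$$
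*For each fixed $\varepsilon>0$, Algorithm 2 succeeds with probability tending to one within $1+\varepsilon$ times this number of iterations. Within $1-\varepsilon$ times this number, the worst-case success probability of every algorithm tends to zero.* (Proof in Appendix D)

Take $r=m=d$. If $d\ll\sqrt n$, the count $dn$ of SRS can be divided by two and by no more. If $d\gg\sqrt n$, it exceeds the optimum by a factor tending to infinity.

**Example 1.** With $q=p^{2/3}$ and $r=m=d=p^{1/2}$, SRS needs about $p^{5/6}$ iterations on a chain, and examining all pairs needs order $p^{2/3}$. The optimum is $(1+o(1))\sqrt{p\ln p/3}$.

Up to constants, no growth condition is needed.

**Theorem 2.** *For all $2\le q\le p$ and $2\le d\le r\le m\le p$, with absolute constants,*
$$T^*=\Theta\Big(n\Big[\frac rq+\min\Big\{d,\ n,\ \frac mq+\sqrt{n\Lambda}\Big\}\Big]\Big).$$
(Proof in Appendix E)

The three terms of the minimum are attained by searching from $Y$ alone, by examining all pairs, and by Algorithm 1. Correlated irrelevant variables change only the constant as long as $m=O(\sqrt{pq\Lambda})$. Beyond that point, Algorithm 1 may spend most of its memory on dependences that never lead to $Y$, and the theorem shows that this loss is unavoidable. At $m=p$, the better of the two simple methods is optimal up to a constant.

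**Higher-order interactions.** Composition excludes the clique scenario of [1]. Distributions of order $k$ allow chains of small cliques. Define $T_k^*$ as $T^*$, with PC replaced by "strictly positive and of order $k$".

**Theorem 3.** *For $2\le k\le d\le r\le m\le q\le p$, with constants depending only on $k$,*
$$T_k^*=\Theta\big(\min\{d\,n^{k-1},\ n^k,\ n^{k-1/2}\sqrt\Lambda\}\big).$$
(Proof in Appendix E)

Examining all $k$-tuples costs order $n^k$. For deep structures with $\Lambda=n^{o(1)}$, exactly half a power of $n$ can be saved.

## 5 Conclusions and future work

We determined the number of subspaces needed to find all relevant variables. The linear dependence on the degree obtained in [1] is optimal for degrees up to about $\sqrt{p/q}$. For much larger degrees, dependences among the inputs allow a faster search, provided that not too many irrelevant variables are correlated.

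Our results count iterations in the infinite sample setting, and we have run no experiments. The cleaning step may need exponential computation, although under weak transitivity it can be replaced by a connectivity test. Open questions include the trade-off with sample size, the leading constant for $k>2$, and the case $m>q$ without weak transitivity.

# Supplementary material

In the lower bounds, the distribution is drawn at random. By averaging over the algorithm's random choices, we may assume that it is deterministic. We extend it arbitrarily so that, on every sequence of answers, it makes exactly $T$ iterations and respects any stated bound on its output size.

## A Proof of Proposition 1

(a) Let $B$ be a smallest conditioning for $X$. Its elements are relevant by [1, Proposition 1]. Let $A=B\cup\{X,Y\}$, and let $S$ be the component of $Y$ in $G[A]$. No block inside $A$ meets both $S$ and $A\setminus S$, so these sets are independent. If $X\notin S$, weak union would give $X\perp Y\mid B$. Hence $X\in S$, which provides the path.

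An inactive input is independent of the rest of any set containing it, so it lies in no block.

(b) One inclusion follows from (a). For the other, take a shortest path $Y=v_0,v_1,\dots,v_j$ and let $R_i=\{v_1,\dots,v_{i-1}\}$. We show by induction that $v_0\not\perp v_i\mid R_i$. The case $i=1$ is the definition of an edge.

The path has no chord, so composition gives $v_{i+1}\perp\{v_0\}\cup R_i$. Hence $v_0\perp v_{i+1}\mid R_i$. Moreover $v_i\not\perp v_{i+1}\mid R_i$, since otherwise contraction would give $v_i\perp v_{i+1}$. Weak transitivity with $Z=v_i$ and the induction hypothesis now yield $v_0\not\perp v_{i+1}\mid R_{i+1}$. □

## B Proof of Proposition 2

The empty matching contributes $1$ to $Z_A$. The other matchings together contribute less than $1$ in absolute value, so $Z_A>0$. Averaging over $x_v$ removes exactly the matchings that cover $v$. Thus $P_H$ is a distribution with marginal $2^{-|A|}Z_A$ on $A$, which proves (a).

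(b) Let $A=S\cup S'\cup R$. The function $Z_A$ factorizes over the components of $H[A]$. This gives independence when no component meets both sets.

Conversely, let $u\in S$ and $v\in S'$ lie in one component. By weak union, it suffices to prove $u\not\perp v\mid A\setminus\{u,v\}$. Set all other coordinates to $1$ and write
$$Z_A=f_0+f_ux_u+f_vx_v+f_{uv}x_ux_v .$$
Independence would force $f_0f_{uv}-f_uf_v=0$. This expression is an integer polynomial in the weights, so it suffices to find one nonzero coefficient. We use alternating paths, as is usual for matching polynomials [10].

Take a shortest sequence of edges $E_1,\dots,E_j$ connecting $u$ to $v$ in $H[A]$. Two of them meet exactly when they are consecutive. Only $E_1$ contains $u$, and only $E_j$ contains $v$. The unique partition of these edges into two matchings is by parity of the index. The monomial $\prod_i\gamma_{E_i}$ therefore occurs exactly once: in $f_0f_{uv}$ if $j$ is odd, and in $f_uf_v$ if $j$ is even.

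(c) This follows from (b), because $j$ connected edges span at most $1+(k-1)j$ vertices.

(d) By (b), every edge is a block, and the union of two disjoint dependent sets contains an edge meeting both. For graphs, (b) says that $S\not\perp S'\mid R$ exactly when some path from $S$ to $S'$ has its interior in $R$. Composition is then immediate. Weak transitivity follows by concatenating two paths at $Z$. □

## C Proof of Proposition 3

We strengthen the answers. For each chain separately, the algorithm is told all pairs $(i,E_i)$ with $E_i\subseteq Q\cup\{Y\}$. By Proposition 2(a), this determines the true answer. The endpoint $x_L$ of each chain is relevant, so it suffices to bound the probability of returning all endpoints.

### C.1 One chain

We show that every algorithm misses $x_L$ with probability at least $\theta$. Put $\nu=n^{k-1}$, and let $\mathcal F_i$ be generated by the draws of the first $i$ steps.

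Let **run $i$** be the execution in which only $E_1,\dots,E_i$ are ever reported. It is $\mathcal F_i$-measurable, and run $L$ is the true execution. Let $\tau_i$ be the first iteration of run $i-1$ whose subspace satisfies $E_i\subseteq Q\cup\{Y\}$, with $\tau_i=\infty$ if there is none. Runs $i-1$ and $i$ choose the same subspaces up to and including time $\tau_i$. Define
$$t_i=\lfloor i\nu/2\rfloor,\qquad \sigma_0=0,\qquad\sigma_i=\min\{\tau_i,t_i\},\qquad \mathcal B_i=\{\tau_i\le\sigma_{i-1}\}.$$
Both $\sigma_i$ and $\mathcal B_i$ are $\mathcal F_i$-measurable. We call $\mathcal B_i$ a shortcut at step $i$.

**Probability of no shortcut.** The event $\mathcal B_1$ is empty. For $i\ge2$, the event $\mathcal B_i$ implies $\tau_i\le\tau_{i-1}$ and $\tau_i\le t_{i-1}$. So $E_i$ lies in one of the first $t_{i-1}$ subspaces of run $i-2$. These subspaces are $\mathcal F_{i-2}$-measurable, while $E_i$ consists of $k$ independent uniform draws that are independent of $\mathcal F_{i-2}$. Hence
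$$\Pr(\mathcal B_i\mid\mathcal F_{i-2})\le \frac{t_{i-1}}{n^{k}}\le\rho_i:=\frac{i-1}{2n}\le\frac\eta2 .\tag{2}$$

Let $s_i$ be the probability that none of $\mathcal B_1,\dots,\mathcal B_i$ occurs. Then $s_0=s_1=1$ and $s_i\ge s_{i-1}-\rho_is_{i-2}$. As in the proof of the Lovász local lemma, induction gives
$$s_i\ge\Big(1-\frac{\rho_i}{1-\eta}\Big)s_{i-1}\ge(1-\eta)s_{i-1}.$$
Since $1-z\ge e^{-z/(1-\eta)}$ for $0\le z\le\eta$, and $\sum_{i\le L}\rho_i\le L^2/(4n)$, we obtain
$$s_{L-1}\ge\exp\Big(-\frac{L^2}{4n(1-\eta)^2}\Big).\tag{3}$$

Let $\mathcal E$ be the event that no shortcut occurs and that $x_L$ is outside the output of run $L-1$. The draw $x_L$ is independent of $\mathcal F_{L-1}$. Using (2) once more,
$$\Pr(\mathcal E)\ge(1-\beta)s_{L-1}-\rho_Ls_{L-2}\ge(1-\beta-\eta)s_{L-1}.\tag{4}$$

**Speed without shortcuts.** Let $W_i=\tau_i-\sigma_{i-1}$ if this is positive, and $W_i=\infty$ otherwise. If $W_i\le w$, the $k-1$ draws of step $i$ all lie in one of the at most $w$ subspaces of run $i-1$ that follow time $\sigma_{i-1}$. Therefore
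$$\Pr(W_i\le w\mid\mathcal F_{i-1})\le w/\nu .$$
So $W_i/\nu$ conditionally dominates a uniform variable on $[0,1]$. By Hoeffding's lemma, for $\lambda>0$,
$$\mathbb E\big[e^{-\lambda W_i/\nu}\mid\mathcal F_{i-1}\big]\le e^{-\lambda/2+\lambda^2/8}.$$
Take $\lambda=4\varepsilon$. Markov's inequality and a union bound show that, except with probability $Le^{-2\varepsilon^2L}$,
$$\sum_{i=j+1}^{L-1}W_i\ \ge\ \nu\Big(\frac{L-1-j}{2}-\varepsilon L\Big)\qquad\text{for all }0\le j\le L-1.\tag{5}$$

On $\mathcal E$ we have $\sigma_i=\min\{t_i,\sigma_{i-1}+W_i\}$ for every $i$. If (5) also holds, then
$$\sigma_{L-1}=\min_{0\le j\le L-1}\Big(t_j+\sum_{i=j+1}^{L-1}W_i\Big)>\nu\Big(\frac{L-1}2-\varepsilon L\Big)-1\ge T-1 .$$
As $\sigma_{L-1}$ is an integer and $\mathcal B_L$ fails, $\tau_L>\sigma_{L-1}\ge T$. The true execution is then run $L-1$, which misses $x_L$. By (3)–(5), this happens with probability at least $\theta$.

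### C.2 Several chains

We use the direct product argument for decision trees [11, 12]. For a one-chain history $\pi$ of subspaces and answers, let $\phi(\pi)$ be the best conditional probability of returning the endpoint, using the remaining iterations and at most $\beta p$ outputs. Section C.1 gives $\phi(\emptyset)\le1-\theta$.

Fix a joint history of the $K$ chains. It occurs exactly when each chain $j$ is consistent with its own part $\pi_j$. The chains are therefore conditionally independent, each with its one-chain conditional law.

The joint history determines the next subspace. The $K$ next answers are conditionally independent, and by optimality no $\phi(\pi_j)$ increases in expectation. Thus $\prod_j\phi(\pi_j)$ is a supermartingale. At time $T$, it bounds the conditional probability that the output contains all endpoints. The success probability is at most $\phi(\emptyset)^K\le e^{-K\theta}$. □

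## D Proof of Theorem 1

The assumptions imply $d\to\infty$, $n\to\infty$ and $\Lambda=o(n)$. Fix $0<\varepsilon<1/2$. We prove both bounds up to factors $1\pm O(\varepsilon)$, which suffices.

### D.1 Lower bound

Apply Proposition 3 with $k=2$ and
$$L=\big\lfloor(1-\varepsilon)\min\{d,2\sqrt{n\Lambda}\}\big\rfloor,\qquad K=\lfloor r/L\rfloor,\qquad\beta=r/p .$$
The distribution belongs to the class by Proposition 2. Outputs with more than $r$ variables are wrong and may be replaced by the empty set.

We have $L\to\infty$ and $\beta,\eta\to0$. Since $L^2/n=o(L)$, the second term of $\theta$ is negligible, and
$$\theta=(1-o(1))\exp\big(-(1+o(1))L^2/(4n)\big).$$
If $d=o(\sqrt n)$, then $\theta\to1$. The bound $(1-\theta)^K$ from Section C.2 then tends to zero.

If $r/\sqrt n\to\infty$, then $\Lambda\to\infty$ and eventually $\theta\ge e^{-(1-\varepsilon)\Lambda}$. Also $K\ge r/(4\sqrt{n\Lambda})=e^{(1-o(1))\Lambda}$, so $K\theta\to\infty$.

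In both cases, the success probability within $n((\frac12-\varepsilon)L-\frac12)$ iterations tends to zero.

### D.2 Checkpoints

This subsection holds for every order $k$. Let $\mathcal T$ be a breadth-first tree, rooted at $Y$, of the subgraph of $G$ induced by $Y$ and the relevant variables. By Proposition 1, it contains all relevant variables and has depth at most $d$. Let $\ell=\lceil\sqrt n\rceil$. The following lemma plays the role of the division into subpaths in [8].

**Lemma 1.** *There are at most $e^\Lambda$ vertices, called checkpoints, such that every vertex of $\mathcal T$ lies fewer than $2\ell$ levels below $Y$ or below a checkpoint.*

*Proof.* Take the vertices whose depth is a positive multiple of $\ell$ and that start a downward path of $\ell$ vertices. Choose one such path for each. These paths are disjoint, so there are at most $r/\ell\le e^\Lambda$ checkpoints. A vertex of depth at least $2\ell$ has a checkpoint between $\ell-1$ and $2\ell-2$ levels above it. □

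### D.3 Upper bound

Run Algorithm 2 with $b=\lceil4/\varepsilon\rceil$. As $F$ contains only active variables, all subspaces fit into memory. A pass costs $ab=(1+o(1))n$ iterations.

We measure time in passes, so that the turn of group $g$ in pass $j$ ends at time $j-1+g/b$. Let $g(v)$ be the group of $v$, and put $g(Y)=0$. The **delay** of an edge of $\mathcal T$ from a parent $u$ to a child $v$ is the element of $\{1/b,2/b,\dots,1\}$ congruent to $(g(v)-g(u))/b$ modulo one.

If $u\in F$ at the end of a turn of its group, then $v\in F$ one delay later, at the end of a turn of its own group. The same holds for $u=Y$ at time zero. An edge between inputs has delay one exactly when its ends share a group.

Let $L$ be an integer with $\ln r=o(L)$. Call the grouping **regular** if every downward path of $j\le L$ edges has

- total delay at most $j/2+L/b$, and
- at least $j/b-L/b^2$ edges of delay one.

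Expose the groups along a path. Since $r=o(q')$, each delay takes each of its values with conditional probability $(1+o(1))/b$. Its conditional mean is $\frac12+\frac1{2b}+o(1)$. By the Azuma–Hoeffding inequality, the path violates either requirement with probability $e^{-\Omega_b(L)}$. There are at most $r^2$ paths, so the grouping is regular with probability $1-o(1)$.

**First bound.** Take $L=d$. For a regular grouping, all relevant variables are in $F$ after $\lceil d/2+d/b\rceil$ passes. This costs $(1+O(\varepsilon))dn/2$ iterations, and settles the case $d=o(\sqrt n)$.

**Second bound.** Suppose $r/\sqrt n\to\infty$ and take $L=\lceil2(1+\varepsilon)\sqrt{n\Lambda}\rceil$. Then $\ln r\le\Lambda+\frac12\ln n=o(L)$. Fix a regular grouping. Checkpoints of depth at most $L$ are in $F$ by time $L/2+L/b$.

For a deeper checkpoint $X$, let $e_1,\dots,e_L$ be the edges above it, numbered upwards. Call a pair $(i,j)$ of positive integers an **opportunity** if $i+2j\le L$ and $e_i$ has delay one. It succeeds if the ends of $e_i$ share a cell in pass $j$. Both ends are then in $F$ at the end of that turn, so $X\in F$ by time
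$$j+i/2+L/b\le L/2+L/b .$$
By regularity, the number of opportunities is at least
$$\sum_{j=1}^{\lfloor L/2\rfloor}\Big(\frac{L-2j}{b}-\frac L{b^2}\Big)\ge\Big(1-\frac2b-o(1)\Big)\frac{L^2}{4b}.$$

Given the grouping, the cells of different passes are independent. Within a pass, expose the cells from $X$ upwards. Each opportunity succeeds with conditional probability at least $(q'-r)/(aq')=(1-o(1))/a$. All of them therefore fail with probability at most
$$\exp\Big(-\Big(1-\frac2b-o(1)\Big)\frac{L^2}{4ab}\Big)\le e^{-(1+\varepsilon-o(1))\Lambda}.$$

Since $\Lambda\to\infty$, a union bound shows that all checkpoints are in $F$ by time $L/2+L/b$, with probability $1-o(1)$. By Lemma 1, another $2\ell=o(L)$ passes reach every relevant variable. The total cost is $(1+O(\varepsilon))n^{3/2}\sqrt\Lambda$. □

## E Proofs of Theorems 2 and 3

Constants in this appendix depend only on $k$.

### E.1 Upper bounds

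We use (1) in three ways, each followed by step 3 of Algorithm 1.

First, expanding all of $V^+$ costs $O(n^k)$.

Second, run Algorithm 1 for $d+1$ rounds without seeds. It expands all relevant variables and stays in the component of $Y$. This component has at most $\max\{r,q\}$ inputs, because either $m\le q$ or Proposition 1(b) applies. The cost is $O(n^{k-1}(d+r/q))$.

Third, run Algorithm 1 for $2u+2\ell$ rounds, where $u=\lceil\sqrt{6kn\Lambda}\rceil$. After the first round, the sets $S$ are disjoint and consist of active inputs. The cost is therefore $O(n^{k-1}(\sqrt{n\Lambda}+m/q))$.

It remains to check that this third run succeeds. A checkpoint of depth less than $u$ is expanded by round $u$. Any other checkpoint is expanded by round $2u$, unless it and its $u-1$ nearest ancestors all avoid the seeds of the first $u$ rounds. Since $h\ge q/(2k)$, this has probability at most
$$(1-u/p)^{hu}\le e^{-u^2/(2kn)}\le e^{-3\Lambda}.$$
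By Lemma 1, the run fails with probability at most $e^{-2\Lambda}<1/3$.

The best of the three methods gives both upper bounds.

### E.2 Lower bound from chains

For bounded $n$, the claimed bounds are bounded too, and at least one iteration is necessary. We may therefore assume that $n$ is large. Let $D=\min\{d,n,\sqrt{n\Lambda}\}$. We prove the bound $\Omega(n^{k-1}D)$.

Consider first one random chain of length one. Its edge appears in a subspace of the run on the empty hypergraph with probability at most $T/n^{k-1}$. The output of that run is correct with probability at most $(k-1)/p$. Hence $T=\Omega(n^{k-1})$, and we may assume that $D$ is large.

Put $c=1/(128k)$ and apply Proposition 3 with
$$L=\lfloor cD\rfloor,\qquad K=\lfloor r/(4kL)\rfloor\ge r/(8kL),\qquad\beta=\varepsilon=1/4 .$$
The distribution is in the class and has at most $p/4$ relevant variables, so the restriction on the output is harmless. We have $L^2/(2n)\le\min\{L/32,\Lambda/2\}$. For large $L$, this gives
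$$\theta\ge\tfrac12e^{-L^2/(2n)}-Le^{-L/8}\ge\tfrac14e^{-\Lambda/2}.$$
Since $e^\Lambda\le4\max\{1,r/\sqrt n\}$ and $1\le\sqrt\Lambda\le e^{\Lambda/2}$,
$$\frac rL\ge\frac1c\max\Big\{1,\frac r{\sqrt{n\Lambda}}\Big\}\ge\frac{e^{\Lambda/2}}{4c}.$$
Thus $K\theta\ge1$. Within $n^{k-1}(L/4-1/2)$ iterations, the success probability is at most $1/e$. This proves Theorem 3.

From now on $k=2$. Since
$$\min\{d,\ n,\ m/q+\sqrt{n\Lambda}\}\le D+\min\{d,m/q\},$$
Theorem 2 follows from two more lower bounds, $\Omega(nr/q)$ and $\Omega(n\min\{d,m/q\})$.

### E.3 Lower bound from many relevant variables

Join $Y$ to a fixed set $A$ of $s=\lfloor r/2\rfloor$ inputs. Add one uniformly random edge between $A$ and $V\setminus A$. The resulting distribution is in the class.

The run without the extra edge covers at most $Tq^2$ of its $s(p-s)$ possible positions. For every other position the run is unchanged, and its output is correct for at most $s$ positions. The success probability is thus at most
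$$\frac{Tq^2}{s(p-s)}+\frac1{p-s}.$$
This forces $T=\Omega(rp/q^2)=\Omega(nr/q)$.

### E.4 Lower bound from correlated irrelevant variables

Let $M=\lfloor m/8\rfloor$ and $L=\lfloor\frac12\min\{d,M/q\}\rfloor$. We prove $T=\Omega(nL)$. By the bound $\Omega(n)$ of Section E.2, we may assume $L\ge6$. Note that $M\ge2qL\ge4L$.

**Construction.** Fix $M$ inputs, called hubs, and fix one of them as $z_M$. Order the others uniformly at random as $z_1,\dots,z_{M-1}$, and put $z_0=Y$. Draw distinct connectors $c_1,\dots,c_M$ uniformly among the remaining inputs. Link $i$ is the path $z_{i-1},c_i,z_i$. Let $H$ be the union of the links.

Let $H_j$ be $H$ without the edge $z_{j-1}c_j$. For $1\le j\le L$, the distributions $P_{H_j}$ are in the class and have distinct relevant sets. The input is $P_{H_j}$ for a uniform such $j$. We analyse the run on $P_H$.

**Opening links.** Regard $Y$ as belonging to every subspace. A subspace **touches** link $i$ if it contains $z_{i-1}$ or $z_i$. It **hits** the link if it also contains $c_i$.

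All links are initially closed. After each iteration, we open every link that was hit, and every link one of whose ends has now been loaded $\lceil n/8\rceil$ times. Opening link $i$ discloses the triple $(z_{i-1},c_i,z_i)$, without its index. The history of these disclosures determines all answers received by the algorithm.

The time at which a link opens depends only on its triple and on the subspaces. Given a history, the configuration is therefore uniform among those satisfying two conditions:

- every disclosed triple is a link;
- every other link has never been hit, and each of its ends has been loaded fewer than $n/8$ times.

For a closed link with given ends, past subspaces exclude at most $2(n/8)q=p/4$ connectors. Hubs and other connectors exclude at most $2M\le p/4$ more. Consequently,
$$\text{a closed link has between }p/2\text{ and }p\text{ admissible connectors, whatever the other connectors are.}\tag{6}$$

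Given the history and the order of the hubs, a touch of a closed link is thus a hit with probability at most $2/n$. A link opened without a hit was touched at least $n/8$ times while closed. For any fixed set of link indices, and up to any stopping time, it follows that
$$\mathbb E[\text{links opened}]\le\frac{10}n\,\mathbb E[\text{touches of closed links}].\tag{7}$$

**Locating the first links.** Stop counting after the first iteration at which more than $M/2$ links are open. Before each counted iteration, the open links divide $z_0,\dots,z_M$ into segments that the history determines. The first segment contains $Y$. The last contains $z_M$, and has no index below $M/2>L$. Between them lie at least $M/2-1\ge M/4$ middle segments.

Every order of the middle segments is possible. Its conditional probability is proportional to the number of ways of choosing connectors for the closed links. Exchanging two middle segments changes at most four closed links. By (6), it changes this number by a factor at most $16$.

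A given middle segment therefore has any given rank with probability at most $16/(M/4)=64/M$. Each of its hubs is among $z_1,\dots,z_L$ with probability at most $64L/M$.

Only one closed link is adjacent to the first segment, and each hub is an end of at most two links. The next subspace thus touches, in expectation, at most
$$1+2q\cdot\frac{64L}M\le65$$
closed links of index at most $L$. By (7), the counted iterations open at most $650T/n$ of these links in expectation.

**Conclusion.** A subspace touches at most $2q+1\le3q$ links in all. By (7) and Markov's inequality, more than $M/2$ links are opened with probability at most $60qT/(nM)\le30T/(nL)$. If $N$ is the number of links of index at most $L$ opened during the whole run, then
$$\mathbb E N\le\frac{650T}{n}+L\cdot\frac{30T}{nL}=\frac{680T}n .$$

If link $j$ stays closed, the runs on $P_H$ and $P_{H_j}$ coincide. The output of the run on $P_H$ is correct for at most one $j$. The success probability is therefore at most
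$$\frac{\mathbb EN+1}{L}\le\frac{680T}{nL}+\frac16 .$$
Success with probability $2/3$ requires $T\ge nL/1360$. This completes the proof of Theorem 2. □
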